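# Rounds versus Instruments in Underspecified Cause-Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable (IV) study of a $d$-dimensional treatment can often afford only $k\ll d$ instruments in each of $T$ rounds, which leaves the causal effect unidentified. We determine how accurately the effect can nevertheless be estimated, and what the rounds are worth. The model is linear, each treatment is targeted by one base instrument, and the unknown off-target effects have operator norm at most $\rho<1$. Let $k=d^\gamma$ with $m<1/(1-\gamma)<m+1$. If instruments can be crafted as mixtures in response to earlier data, the minimax error for linear contrasts of a unit-norm effect tends to exactly $\rho^{Tm}$. If they are selected from a fixed library of polynomial size, the best limit is $\rho^m$ for every $T$, and one round of random selection attains it. Consequently, $O(\log d)$ crafted instruments estimate all components to a fixed small accuracy for which every such library needs a power of $d$ close to one. Our estimators use one experimental unit per instrument, while our lower bounds allow unlimited data.

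## 1 Introduction

**Motivation.** Gene expression levels and microbial abundances can rarely be set directly. They can be perturbed, and a randomized perturbation can serve as an instrument for their effect $\beta$ on an outcome. Identifying $\beta$ takes as many instruments as treatments, which is usually far beyond the budget.

Ailer et al. (2023) proposed to spend a smaller budget sequentially. They showed that each experiment identifies the projection of $\beta$ onto an *instrumented subspace*, and that these projections can be combined. Two issues remain. (a) When the budget is much smaller than the dimension, this subspace may contain almost none of $\beta$. (b) It is not known how much any sequential rule can gain over random selection.

**Main goal and contributions.** We ask: *What is the smallest error that any strategy can guarantee with $T$ experiments of $k$ instruments each?* We answer this for instruments with known targets and unknown off-target effects.

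- For crafted instruments we find the exact limiting minimax error. The number of rounds and an integer determined by $k$ multiply in its exponent.
- For the best fixed library we show that sequential selection gains nothing in the limit. We also solve the case in which only single-target instruments are available.
- We give estimators that attain all these limits under arbitrary confounding and without sparsity.
- We develop a lower bound for adaptive experiments that is sharp with polynomially many instruments per round. It bounds a Fisher information by conditioning on a hidden path through the treatments.

**Related work.** Ailer et al. (2024) choose experiments adaptively to narrow bounds on a target query, without optimality guarantees. Chandak et al. (2024) and Zhao et al. (2024) design instruments adaptively in identified models. Pfister & Peters (2022) and Schur et al. (2026) handle a shortage of instruments through sparsity.

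Our estimator joins two known ideas: Richardson iteration, and the estimation of matrix powers by products of independent sketches (Li et al., 2014; Kong & Valiant, 2018). Kong and Valiant obtain thresholds of the form $d^{1-1/m}$ for passively sampled regression. Lu (2026) studies linear functionals when the sample size is proportional to $d$. Neither setting has feedback.

Mathematically, an instrument is a one-sided matrix–vector query. Lower bounds for solving linear systems in this model count the total number of queries (Braverman et al., 2020; Dereziński et al., 2026). They do not limit what a few rounds of polynomially many queries can do. Kacham & Woodruff (2023) trade rounds against measurements for low-rank matrix recovery.

The closest results to our library bound concern Forrelation (Aaronson & Ambainis, 2015; Bansal & Sinha, 2021; Sherstov et al., 2021). They give the same thresholds for coordinate queries, with a loss in accuracy that is exponential in the number of matrix factors. The importance sampling in Corollary 4 is also used for Forrelation by Bravyi et al. (2021). To our knowledge, the multi-round law, the bound for arbitrary libraries, and the exact limiting errors are new.

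## 2 Background and Problem Setting

Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $A^*$ is the transpose of $A$. There are $d$ treatments and $d$ base instruments. A unit that receives the dose vector $z\in\mathbb R^d$ yields

$$X=Az+\epsilon_X,\qquad Y=\langle\beta,X\rangle+\epsilon_Y. \tag{1}$$

The noise is i.i.d. across units, centered, and independent of the unit's dose. We assume $\operatorname{Cov}\epsilon_X\preceq\sigma^2I$ and $\operatorname{Var}\epsilon_Y\le\sigma^2$. The dependence between $\epsilon_X$ and $\epsilon_Y$ is arbitrary. The parameters are unknown apart from

$$\|\beta\|=1,\qquad A=I-E,\qquad \|E\|\le\rho<1. \tag{2}$$

Thus the norm of $\beta$, which Ailer et al. (2023) estimate from observational data, is given for free. The matrix $E$ collects the off-target effects.

Condition (2) covers every linear regulatory network $X=BX+z+\text{noise}$ with $\|B\|\le\rho$. After doses are rescaled, its first stage is $A=(1-\rho^2)(I-B)^{-1}$. For $z=(I-B)x$ we have
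$$\|Ez\|^2-\rho^2\|z\|^2=(1-\rho^2)\big(\|Bx\|^2-\rho^2\|x\|^2\big)\le0.$$

An *instrument* is a dose vector. An *experiment* uses at most $k$ instruments and gives any number of units randomized linear combinations of them. A *strategy* runs $T$ experiments in sequence, with access to all earlier data and to a random seed. We distinguish three protocols.

- **(P1) Single-target.** Instruments are multiples of the standard basis vectors $e_i$.
- **(P2) Library.** Instruments are multiples of vectors from a set of size at most $M$, which the experimenter designs in advance.
- **(P3) Crafted.** Instruments are arbitrary.

Selection from a pool, as in Ailer et al. (2023), falls under (P1) or (P2).

A strategy returns a vector $\hat\beta$. For each protocol we consider two minimax errors:

$$R_{\rm all}^2=\inf\ \sup\ \sup_{\|e\|=1}\mathbb E\langle e,\hat\beta-\beta\rangle^2,\qquad R_{\rm one}^2=\inf\ \sup\ \mathbb E(\hat\beta_1-\beta_1)^2.$$

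The infimum is over strategies and the first supremum is over models (1)–(2). For $R_{\rm all}$, one study must serve every contrast. For $R_{\rm one}$, the study can be tailored to one component.

**Theorem 1.** *Fix $\rho\in(0,1)$, $\sigma\ge0$, integers $T,m\ge1$, and $\gamma$ with $1-\frac1m<\gamma<1-\frac1{m+1}$. Let $k=\lfloor d^\gamma\rfloor$ and $d^3\le M\le\exp(d^{o(1)})$. As $d\to\infty$, the minimax errors have the following limits.*

| Protocol | $\lim R_{\rm all}$ | $\lim R_{\rm one}$ |
|---|---|---|
| (P1) Single-target | $1$ | $\rho^{\min\{T,\,m+1\}}$ |
| (P2) Library | $\rho^{m}$ | $\rho^{m+1}$ |
| (P3) Crafted | $\rho^{Tm}$ | $\rho^{T(m+1)}$ |

*Every limit is attained with one unit per instrument. The limits under (P2) are unchanged if all $Tk$ instruments may be selected one at a time.*

By comparison, the projection $P\beta$ onto the instrumented subspace has worst-case error tending to $1$ over all contrasts. Indeed, for $A=I$, no noise and uniformly random $\beta$, every strategy has $\mathbb E\|P\beta\|^2\le Tk/d$, and we may take $e=\beta$. Smaller errors are compatible with the lack of identification because the model is fixed before the experimenter randomizes.

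Section 3 constructs the estimators and Section 4 proves the lower bounds. Section 5 combines them.

## 3 Estimates Beyond the Instrumented Subspace

### 3.1 A Single Chain of Experiments

Suppose we want to move the treatments by $z$. We apply $z$, measure the shortfall, and apply that shortfall in the next round. Formally, let $z_0=z$. In round $t$, give the dose $z_{t-1}$ to one new unit, observe $(X_t,Y_t)$, and set $z_t=z_{t-1}-X_t$. We call this a *chain*. It returns the residual $\tilde z=z_T$ and the total outcome $S=\sum_{t\le T}Y_t$.

Write $F=E^T$ for the $T$-th power of $E$, and put $r=\rho^T$ and $s^2=T\sigma^2$.

**Proposition 2.** *A chain satisfies*
$$\tilde z=Fz+\zeta,\qquad S=\langle\beta,z-\tilde z\rangle+\zeta',$$
*where $(\zeta,\zeta')$ is centered and independent of $z$, with $\operatorname{Cov}\zeta\preceq s^2I$ and $\operatorname{Var}\zeta'\le s^2$.*

*Proof.* We have $z_t=Ez_{t-1}-\epsilon_{X,t}$ and $\sum_tX_t=z-\tilde z$. Take $\zeta=-\sum_tE^{T-t}\epsilon_{X,t}$ and $\zeta'=\sum_t\epsilon_{Y,t}$. ∎

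A chain therefore acts like a single instrument whose off-target matrix has norm at most $r$.

### 3.2 Combining Chains

Parallel chains let us correct statistically for the off-target effect that remains.

> **Algorithm 1** (parameters $m$ and $b\le d$)
>
> 1. Draw $m$ groups $G_1,\dots,G_m$, each of $b$ independent uniform vectors $z^i\in\{\pm1\}^d$.
> 2. Run a chain from each $z^i$, all in the same $T$ experiments, and obtain $(\tilde z^i,S^i)$.
> 3. For a contrast $e$, set $u_0=e$. For $j=1,\dots,m$, set $\omega^i=\langle z^i,u_{j-1}\rangle$ for $i\in G_j$, and
> $$y_j=\frac1b\sum_{i\in G_j}\omega^iS^i,\qquad u_j=\frac1b\sum_{i\in G_j}\omega^i\tilde z^i.$$
> 4. Return $\langle e,\hat\beta\rangle=y_1+\dots+y_m$.

The output is linear in $e$, so it defines a vector $\hat\beta$. The experiments do not depend on $e$. Put

$$\Gamma_m=\frac{8+4s^2}{b}\sum_{j=0}^{m-1}\Big(\frac{(2r^2+s^2)\,d}{b}\Big)^j.$$

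**Proposition 3.** *For every $e$, the output of Algorithm 1 has mean $\langle\beta,(I-F^m)e\rangle$ and variance at most $\Gamma_m\|e\|^2$.*

*Proof.* Condition on the groups before $G_j$ and write $u=u_{j-1}$. We use only the following properties of a pair $(z,\omega)$ in $G_j$. For all $a\in\mathbb R^d$,

$$\|z\|^2=d,\quad \mathbb E[\omega z]=u,\quad \mathbb E\omega^2\le\|u\|^2,\quad \operatorname{Var}(\omega\langle a,z\rangle)\le2\|a\|^2\|u\|^2. \tag{3}$$

These follow from the first four moments of random signs. By Proposition 2, the conditional means of $u_j$ and $y_j$ are $Fu$ and $\langle\beta,(I-F)u\rangle$. Also, conditionally,

$$\mathbb E\|u_j\|^2\le r^2\|u\|^2+\frac{(r^2+s^2)d}{b}\|u\|^2\le\frac{(2r^2+s^2)d}{b}\|u\|^2. \tag{4}$$

The expected output given $G_1,\dots,G_j$ is therefore $y_1+\dots+y_j+\langle\beta,(I-F^{m-j})u_j\rangle$. Taking $j=0$ gives the mean.

The $j$-th increment of this martingale is the centered average of $b$ independent copies of

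$$\omega\big(S+\langle\beta,(I-F^{m-j})\tilde z\rangle\big)=\omega\langle a,z\rangle+\omega\big(\zeta'-\langle\beta,F^{m-j}\zeta\rangle\big),$$

where $a=(I-F^{m-j+1})^*\beta$ has norm at most $2$. The two terms on the right are uncorrelated. By (3), the increment has conditional variance at most $(8+4s^2)\|u_{j-1}\|^2/b$. Summing over $j$ and applying (4) gives the variance. ∎

Each additional group multiplies the bound on the bias by $\rho^T$, and the bound on the variance by a factor of order $d/b$.

### 3.3 A Prespecified Component

**Corollary 4.** *Let $m\ge0$. Under (P3) with $k\ge mb+1$, the component $\beta_1$ can be estimated with mean squared error at most*

$$r^{2(m+1)}+4s^2/d+(r^2+s^2)\Gamma_m. \tag{5}$$

*Under (P1) with $k\ge b$ and $m+1$ rounds, the same bound holds with $r=\rho$ and $s=\sigma$.*

*Proof.* Run one extra chain from $\sqrt d\,e_1$. Return $S/\sqrt d$ plus the output of Algorithm 1 for the contrast $u_0=\tilde z/\sqrt d$. Given the extra chain, the error has variance at most $\Gamma_m\|u_0\|^2$ and mean
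$$-\langle\beta,F^{m+1}e_1\rangle+\big(\zeta'-\langle\beta,F^m\zeta\rangle\big)/\sqrt d.$$
Since $\mathbb E\|u_0\|^2\le r^2+s^2$, this gives (5).

Under (P1), use chains of length one. Run the extra chain in round 1 and group $G_j$ in round $j+1$, when $u=u_{j-1}$ is known. For each chain, draw an index $i$ with probability $\pi_i=\langle e_i,u\rangle^2/\|u\|^2$, and set $z=\sqrt d\,e_i$ and $\omega=\langle e_i,u\rangle/(\sqrt d\,\pi_i)$. If $u=0$, take any $i$ and $\omega=0$. These pairs satisfy (3), so the proof of Proposition 3 applies. ∎

## 4 Limits of Sequential Selection

We now bound the error of every strategy. We take zero noise, so an instrument $z$ reveals exactly $Az$ and $\langle\beta,Az\rangle$. The bounds also hold for the confounded noise $\epsilon_X\sim\mathcal N(0,\sigma^2I)$, $\epsilon_Y=-\langle\beta,\epsilon_X\rangle$. In that model all data, including observational data, can be simulated from these exact responses.

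**Proposition 5.** *For each integer $q\ge1$ there is a constant $C_q$ such that the following holds for all $T,k\ge1$ and $M\ge d\ge2$. Set*

$$(D,\delta)=\begin{cases}\big(T,\ C_qT^7(k+\log d)/d\big)&\text{under (P3)},\\[2pt] \big(1,\ C_qTk\log M\,\log^2 d\,/d\big)&\text{under (P2)}.\end{cases}$$

*Let $(R,p)$ be either $(R_{\rm one},q)$ or $(R_{\rm all},q+1)$. If $\delta\le1$, then for every $\lambda\ge1$,*

$$R\ \ge\ \rho^{Dq}\,\frac{1-\frac1{2\lambda}-\lambda\sqrt\delta}{1+\lambda\sqrt{d\,\delta^p}}. \tag{6}$$

The proof occupies Sections 4.1–4.3. Put $L=Dq$, $K=Tk$ and $N=\lfloor d/(L+1)\rfloor$. For large $C_q$, the condition $\delta\le1$ implies $N\ge6$ and $K\le N/4$.

### 4.1 A Layered Model

Split the treatments into layers $0,\dots,L$ of size $N$, and write $z^{(j)}$ for the block of $z$ in layer $j$. Layer $0$ contains $e_1$ and $e_2$. On any leftover coordinates, let $E$ and $\beta$ vanish.

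Let $U_0,\dots,U_{L-1}$ be orthogonal $N\times N$ matrices, let $g\in\mathbb R^N$ be a unit vector, and put $\tau=\sqrt{1-\rho^2}$. Define

$$(Ez)^{(0)}=\rho^2z^{(0)},\qquad (Ez)^{(1)}=\rho\tau U_0z^{(0)},\qquad (Ez)^{(j+1)}=\rho U_jz^{(j)}\quad(1\le j<L).$$

With $g_L=g$ and $g_j=U_j^*g_{j+1}$, define

$$\beta^{(0)}=\rho^Lg_0,\qquad \beta^{(j)}=\tau\rho^{L-j}g_j\quad(1\le j\le L).$$

Then $\|Ez\|^2=\rho^2\sum_{j<L}\|z^{(j)}\|^2$ and $\|\beta\|^2=\rho^{2L}+(1-\rho^{2L})=1$, so (2) holds.

In $\langle\beta,Az\rangle$, the coefficient of $z^{(0)}$ is $\rho^L(1-\rho^2-\tau^2)g_0=0$. The coefficients of $z^{(1)},\dots,z^{(L-1)}$ also cancel. Writing $U=U_{L-1}\cdots U_0$, we obtain

$$\langle\beta,Az\rangle=\tau\langle g,z^{(L)}\rangle,\qquad \langle e,\beta\rangle=\rho^L\langle Ue,g\rangle\quad\text{for $e$ in layer }0. \tag{7}$$

Only instruments in the last layer move the outcome. Learning the effect of layer $0$ requires connecting the two ends.

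Now let the $U_j$ be independent and Haar distributed. For $R_{\rm one}$, let $(e,e')=(e_1,e_2)$. For $R_{\rm all}$, let $(e,e')$ be an independent, uniformly random orthonormal pair in layer $0$, hidden from the strategy. For $\theta\in[0,\pi]$, set

$$v_0=e\cos\theta+e'\sin\theta,\qquad w=-e\sin\theta+e'\cos\theta,\qquad v_{j+1}=U_jv_j.$$

Under $\mathbb P_\theta$, draw $g$ from the density proportional to $\exp(\lambda N\langle g,v_L\rangle)$ on the unit sphere. The normalizing constant does not depend on $\theta$. We call $v_0,\dots,v_L$ the *hidden path*.

### 4.2 Conditioning on the Hidden Path

Fix a strategy and a value of $\theta$. Let $V_j=v_j^\perp\subset\mathbb R^N$. Write $g=cv_L+\sqrt{1-c^2}\,\xi$, where $\xi$ is a unit vector in $V_L$.

Let $\mathcal F_0$ be generated by the seed, $(e,e')$, the hidden path and $c$. Given $\mathcal F_0$, the restrictions $U_j:V_j\to V_{j+1}$ are independent Haar isometries. The vector $\xi$ is independent of them and uniform on the unit sphere of $V_L$.

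For each instrument $z$ used in rounds $1,\dots,t$, project $z^{(j)}$ onto $V_j$. Let $\Pi_j(t)$ be the orthogonal projection onto the span of these vectors, and put $Q_j(t)=\Pi_j(t)-\Pi_j(t-1)$. Let $\mathcal F_t$ be generated by $\mathcal F_{t-1}$, the maps $U_j\Pi_j(t)$ for $j<L$, and the vector $\Pi_L(t)\xi$. By (7), $\mathcal F_t$ contains all data from the first $t$ rounds. In particular, $\Pi_j(t+1)$ is $\mathcal F_t$-measurable.

We reveal each round one layer at a time, in the order $0,\dots,L$. The following holds at every stage, conditionally on what has been revealed.

> **(H)** The objects $U_0,\dots,U_{L-1},\xi$ are independent. On the orthogonal complement in $V_j$ of its revealed inputs, $U_j$ is a Haar isometry onto the orthogonal complement in $V_{j+1}$ of its revealed outputs. The unrevealed part of $\xi$ has a uniform direction in the corresponding complement in $V_L$. All these complements have dimension at least $N-1-K\ge N/2$.

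This is the usual hidden Haar property (cf. Dereziński et al., 2026, Theorem 3.1). It follows by induction. Each step examines one of the independent objects on an already determined subspace, and its conditional law remains invariant under orthogonal maps of the complement.

The quantity that controls the error is

$$\mathcal V_\theta=\mathbb E_\theta\Big[\big(\mathbb E_\theta[\langle\xi,Uw\rangle\mid\mathcal F_T]\big)^2\Big].$$

**Lemma 6.** *If the strategy has worst-case root mean squared error $x\rho^L<\infty$, then*

$$1-\frac1{2\lambda}-x\ \le\ \frac\pi2\,\lambda N\,\sup_\theta\sqrt{\mathcal V_\theta}\ \Big(x+\frac1{\sqrt{N-3}}\Big).$$

*Proof.* The density of $c$ is proportional to $(1-c^2)^{(N-3)/2}\exp(\lambda Nc)$. Hence the density of $1-c$ is a Gamma density with shape $(N-1)/2$ and rate $\lambda N$, multiplied by a nonincreasing function. It follows that $\mu:=\mathbb Ec\ge1-1/(2\lambda)$. The negative log-density of $c$ has second derivative at least $N-3$, so $\operatorname{Var}c\le1/(N-3)$ by the Brascamp–Lieb inequality.

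Let $W=\langle e,\beta\rangle/\rho^L$ and $\hat W=\langle e,\hat\beta\rangle/\rho^L$. By (7),
$$W=c\cos\theta-\sqrt{1-c^2}\,\langle\xi,Uw\rangle\sin\theta.$$
Thus $\mathbb E_\theta W=\mu\cos\theta$ and $\operatorname{Var}_\theta W\le1/(N-3)$. Put $\psi(\theta)=\mathbb E_\theta\hat W$. Since $\mathbb E_\theta(\hat W-W)^2\le x^2$, we have

$$\psi(0)-\psi(\pi)\ge2\mu-2x,\qquad \sqrt{\operatorname{Var}_\theta\hat W}\le x+(N-3)^{-1/2}. \tag{8}$$

The variable $\hat W$ is a fixed function of the seed, $e$, the $U_j$ and $g$. The parameter $\theta$ enters only through the density of $g$, which is smooth and bounded above and below. We may therefore differentiate under the integral:

$$\psi'(\theta)=\lambda N\,\mathbb E_\theta\big[\hat W\langle g,Uw\rangle\big]=\lambda N\,\mathbb E_\theta\Big[\hat W\sqrt{1-c^2}\ \mathbb E_\theta[\langle\xi,Uw\rangle\mid\mathcal F_T]\Big].$$

The second equality holds because $Uw\perp v_L$, and because $\hat W$ and $c$ are $\mathcal F_T$-measurable. The factor multiplying $\hat W$ is centered. By Cauchy–Schwarz, $|\psi'(\theta)|\le\lambda N(\mathcal V_\theta\operatorname{Var}_\theta\hat W)^{1/2}$. Integrate over $[0,\pi]$ and use (8). ∎

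A strategy that knew the hidden path would essentially know the answer. We condition on the path only after differentiating. At that point it removes the dependence between the layers, while $\langle\xi,Uw\rangle$ remains hard to predict.

### 4.3 What $T$ Rounds Reveal

**Lemma 7.** *For sufficiently large $C_q$, every $\theta$ satisfies $\mathcal V_\theta\le\delta^p/(9N)$.*

*Proof.* **Step 1: a variance formula.** Define forward and backward vectors at time $t$ by

$$f_0=w,\quad f_{j+1}=U_j\Pi_jf_j,\qquad\quad h_L=\Pi_L\xi,\quad h_j=\Pi_jU_j^*h_{j+1}.$$

All have norm at most $1$. By (H), $f_j(t)=\mathbb E[U_{j-1}\cdots U_0w\mid\mathcal F_t]$, so $f_j$ is a martingale in $t$. Likewise, the conditional mean of $\langle\xi,Uw\rangle$ equals $\langle h_L,f_L\rangle$, which is $\langle h_{j+1},U_j\Pi_jf_j\rangle$ for any $j<L$. It starts at zero.

Revealing layer $j<L$ in round $t$ changes this conditional mean by
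$$\langle h_{j+1}(t-1),\,U_jQ_j(t)f_j(t)\rangle.$$
By (H), the second vector is conditionally uniform on a sphere of radius $\|Q_j(t)f_j(t)\|$ in a space of dimension at least $N/2$. Revealing layer $L$ changes the mean by $\langle\xi,Q_L(t)f_L(t)\rangle$. With the convention $\|h_{L+1}\|=1$, orthogonality of martingale increments gives

$$\mathcal V_\theta\le\frac2N\sum_{j=0}^L\mathbb E\,\Sigma_j,\qquad \Sigma_j=\sum_{t=1}^T\|Q_j(t)f_j(t)\|^2\,\|h_{j+1}(t-1)\|^2. \tag{9}$$

**Step 2: any $D$ consecutive layers contract.** Put $H_j(t)=\Pi_{j+1}(t)U_j\Pi_j(t)$. We find a number $\eta$ with $K/N\le\eta^2\le1$ and an event $\mathcal G$ of probability at least $1-d^{-p}$ on which, for all $t\le T$ and $j\le L-D$,

$$\|H_{j+D-1}(t)\cdots H_j(t)\|\le\eta,\qquad \|\Pi_L(t)\xi\|\le\eta,\qquad \|\Pi_0(t)w\|\le\eta^{p-q}. \tag{10}$$

We use a standard net bound. Let $O$ be a Haar isometry between spaces of dimension at least $N/2$. Let $P,P'$ be fixed projections of rank at most $K$, with the range of $P$ in the domain of $O$. Then

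$$\mathbb P\big(\|P'OP\|>\eta_\nu\big)\le\exp(-\nu),\qquad \eta_\nu^2:=72(K+\nu)/N. \tag{11}$$

Indeed, the norm is at most twice the maximum of $\langle a',Oa\rangle$ over two $1/4$-nets of size at most $9^K$. Each such inner product exceeds $y>0$ with probability at most $\exp(-Ny^2/4)$. The same bound applies to the projection of a uniform unit vector.

The third inequality in (10) is trivial for $R_{\rm one}$. For $R_{\rm all}$, given $v_0$, the vector $w$ is uniform on the unit sphere of $V_0$ and independent of the model and the seed. It is therefore conditionally independent of $\Pi_0(T)$, and (11) applies. We treat the other two inequalities separately for each protocol.

*Libraries.* Given $\mathcal F_0$, the range of each $\Pi_j(t)$ lies in one of at most $M^K$ fixed subspaces of dimension at most $K$. Apply (11) to all pairs of these subspaces, with $\nu=\log\big((L+2)M^{2K}d^p\big)$. A union bound gives (10) with

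$$\eta^2=\eta_\nu^2=O_q(K\log M/d).$$

*Crafted instruments.* Both $\Pi_{j+1}(t)$ and $Q_j(t)$ are determined before round $t$ is observed. By (H), we can apply (11) conditionally on $\mathcal F_{t-1}$. Take $\nu=\log(2d^{p+2})$. With probability at least $1-d^{-p}$, the bound for $w$ holds and

$$\|\Pi_{j+1}(t)U_jQ_j(t)\|\le\eta_\nu,\qquad\|Q_L(t)\xi\|\le\eta_\nu\qquad\text{for all }j<L,\ t\le T.$$

In particular, $\|\Pi_L(t)\xi\|\le\sqrt T\eta_\nu$. Now split $H_j(t)=H_j'+H_j''$, where

$$H_j'=\sum_{t_1<t_2\le t}Q_{j+1}(t_2)U_jQ_j(t_1),\qquad H_j''=\sum_{t_1\le t}\Pi_{j+1}(t_1)U_jQ_j(t_1).$$

The ranges of the $Q_j(t_1)$ are orthogonal, so $\|H_j''\|\le\sqrt T\eta_\nu$. The part $H_j'$ carries the feedback and may be large. However, it strictly increases the round index, so a product of $T$ consecutive factors $H'_j$ vanishes. Telescoping, with $\|H_j\|\le1$ and $\|H_j'\|\le1+\sqrt T\eta_\nu$, gives

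$$\|H_{j+T-1}\cdots H_j\|\le T^{3/2}\eta_\nu\,(1+\sqrt T\eta_\nu)^{T-1}\le3T^{3/2}\eta_\nu$$

whenever $T^{3/2}\eta_\nu\le1$. Thus (10) holds with

$$\eta^2=9T^3\eta_\nu^2=O_q\big(T^5(k+\log d)/d\big).$$

For both protocols, $\eta\le1$ follows from $\delta\le1$ when $C_q$ is large.

**Step 3: summing the increments.** We have $\Pi_jf_j=H_{j-1}\cdots H_0\Pi_0w$, and for $j<L$ we have $h_{j+1}=H_{j+1}^*\cdots H_{L-1}^*\Pi_L\xi$. Since $L=Dq$, (10) implies that on $\mathcal G$, at all times,

$$\|\Pi_jf_j\|\le\eta^{\,p-q+\lfloor j/D\rfloor},\qquad \|h_{j+1}\|\le\eta^{\,1+\lfloor(L-1-j)/D\rfloor}=\eta^{\,q-\lfloor j/D\rfloor}. \tag{12}$$

The complement of $\mathcal G$ contributes at most $Td^{-p}\le\eta^{2p}$ to $\mathbb E\,\Sigma_j$. For crafted instruments we conclude directly that $\mathbb E\,\Sigma_j\le2T\eta^{2p}$.

For libraries, $T$ may be polynomially large, so we replace this factor by a logarithm using the Rademacher–Menshov argument. For $j=0$, the vector $f_0$ is constant, so $\Sigma_0\le\eta^{2p}$ on $\mathcal G$.

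For $j\ge1$, let $J=1+\lfloor\log_2T\rfloor$. Write $\Delta_I$ for the increment of $f_j$ over a dyadic interval $I\subset(0,T]$. Since $f_j(0)=0$, each $f_j(t)$ is a sum of at most $J$ such increments. Each $\Delta_I$ lies in the range of $U_{j-1}\Pi_{j-1}(T)$. On $\mathcal G$ it follows that

$$\sum_t\|Q_j(t)f_j(t)\|^2\le J\sum_I\|\Pi_j(T)\Delta_I\|^2\le J\eta^2\sum_I\|\Delta_I\|^2.$$

There are $J$ dyadic scales and $f_j$ is a martingale. Also $\|f_j\|=\|\Pi_{j-1}f_{j-1}\|$. Hence

$$\mathbb E\sum_I\|\Delta_I\|^2\le J\,\mathbb E\|f_j(T)\|^2\le J\big(\eta^{2(p-q+j-1)}+d^{-p}\big)\le2J\eta^{2(p-q+j-1)}.$$

Together with the bound on $h_{j+1}$ in (12), this gives $\mathbb E\,\Sigma_j\le3J^2\eta^{2p}$.

Set $\kappa=2T$ under (P3) and $\kappa=3J^2$ under (P2). By (9), $\mathcal V_\theta\le2(L+1)\kappa\eta^{2p}/N$. The values of $\eta$ in Step 2 give $18(L+1)\kappa\eta^2\le\delta$ for large $C_q$, and the lemma follows. ∎

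*Proof of Proposition 5.* Insert Lemma 7 into Lemma 6, and use $N\le d$ and $N/(N-3)\le2$. This gives
$$1-\frac1{2\lambda}-x\le\lambda\sqrt{d\delta^p}\,x+\lambda\sqrt\delta,$$
which rearranges to (6). ∎

### 4.4 Single-Target Instruments

Under (P1) there is a second obstacle: the relevant instruments must first be found.

**Proposition 8.** *Under (P1), with $N=\lfloor d/(T+1)\rfloor\ge1$,*
$$R_{\rm one}^2\ge\rho^{2T}(1-Tk/N),\qquad R_{\rm all}^2\ge1-Tk/d.$$

*Proof.* Use the layered model with $L=T$ and $v_0=e_1$. Let $v_1,\dots,v_L$ be independent uniform basis vectors of their layers. Take $U_j=v_{j+1}v_j^*$ and $g=\pm v_L$ with a fair sign. Conditions (2) and (7) still hold, and $\beta_1=\pm\rho^T$. The instrument $v_j$ reveals $v_{j+1}$ if $j<L$ and the sign if $j=L$. The responses to all other single-target instruments are known in advance.

Consider a fictitious run in which round $t$ answers $v_t,\dots,v_L$ as if they were off the path. Its instruments in round $t$ depend only on the seed and $v_1,\dots,v_{t-1}$. Each therefore hits $\{v_t,\dots,v_L\}$ with probability at most $1/N$. With probability at least $1-Tk/N$ there is no such hit, and the fictitious and real runs agree. This event and the fictitious output are jointly independent of the sign, which proves the first bound.

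For the second, take $A=I$, $\beta=\pm e_i$ and $e=e_i$ with a uniform index $i$. The instrument $e_i$ is tried with probability at most $Tk/d$. ∎

## 5 The Trade-off Between Rounds and Instruments

*Proof of Theorem 1.* Take $b=\lfloor(k-1)/m\rfloor$. Then $\Gamma_m=O(d^{m-1}/k^m)\to0$, because $\gamma>1-1/m$. Proposition 3 and Corollary 4 give the upper bounds under (P3).

For (P2), use chains of length one. Property (3) needs only four-wise independent signs, and there is such a family of $O(d^2)$ vectors (Alon et al., 1986). We take this family together with $e_1$ as the library.

For (P1), apply Corollary 4 with $\min\{T-1,m\}$ groups. The estimate $\hat\beta=0$ gives $R_{\rm all}\le1$.

For the lower bounds, apply Proposition 5 with $q=m$ for $R_{\rm all}$ and with $q=m+1$ for $R_{\rm one}$. In both cases $p=m+1$ and $\delta=d^{\gamma-1+o(1)}$. Since $\gamma<1-1/(m+1)$, we have $d\delta^p\to0$. Letting $d\to\infty$ and then $\lambda\to\infty$ settles (P2) and (P3). The bound under (P2) depends only on the product $Tk$, so it covers selection one instrument at a time. It also applies to (P1), where Proposition 8 supplies the remaining bounds. ∎

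The same bounds determine the budget needed for a given accuracy.

**Corollary 9.** *Fix $\varepsilon$ with $\rho^\ell<\varepsilon<\rho^{\ell-1}$ for an integer $\ell\ge1$.*

*(i) Under (P3) with $T$ fixed, the least $k$ for which $R_{\rm all}\le\varepsilon$ is*
$$\Theta\big(d^{\,1-1/\lceil\ell/T\rceil}\big).$$

*(ii) Under (P2) with $d^3\le M\le d^{O(1)}$, the least total number of instruments for which $R_{\rm all}\le\varepsilon$ is $d^{\,1-1/\ell}$ up to logarithmic factors, however many rounds are allowed.*

*Proof.* Let $m=\lceil\ell/D\rceil$, so that $\rho^{Dm}<\varepsilon<\rho^{D(m-1)}$. By Proposition 3 with chains of length $D$, a large constant times $d^{1-1/m}$ chains suffice. If $m=1$, nothing more is needed. Otherwise apply (6) with $q=m-1$ and a large constant $\lambda$. It gives $R_{\rm all}>\varepsilon$ whenever $d\delta^m$ is below a small constant and $d$ is large. ∎

For example, take $\rho=1/2$ and $\varepsilon=0.02$, so that $\ell=6$. The required numbers of instruments are as follows, up to constants in the first row and logarithmic factors in the second.

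| Rounds $T$ | 1 | 2 | 3 to 5 | 6 or more |
|---|---|---|---|---|
| Crafted | $d^{5/6}$ | $d^{2/3}$ | $d^{1/2}$ | $1$ |
| Best library | $d^{5/6}$ | $d^{5/6}$ | $d^{5/6}$ | $d^{5/6}$ |

The separation persists when all components must be accurate simultaneously.

**Corollary 10.** *Fix $\varepsilon\in(0,1)$ and $T$ with $\rho^T\le\varepsilon/4$. Under (P3), $O\big((1+T\sigma^2)\varepsilon^{-2}\log d\big)$ instruments and units per round give $\|\hat\beta-\beta\|_\infty\le\varepsilon$ with probability at least $1-1/d$. If $\varepsilon<\rho^q$, the same guarantee needs at least $d^{\,1-1/q-o(1)}$ instruments from any library of polynomial size.*

*Proof.* Proposition 3 with $m=1$ does not use the restriction $b\le d$. For $b\ge6(8+4T\sigma^2)/\varepsilon^2$, it bounds the mean squared error of each component by $\varepsilon^2/4$. Each error therefore exceeds $\varepsilon$ with probability at most $1/4$. Take the componentwise median of $\lceil16\log d\rceil$ independent copies, and apply Hoeffding's inequality and a union bound.

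Conversely, after clipping $\hat\beta_1$ to $[-1,1]$, the guarantee implies $R_{\rm one}^2\le\varepsilon^2+4/d$. Now apply (6) with a large constant $\lambda$. ∎

Finally, the number of rounds may grow with the dimension.

**Corollary 11.** *Fix $\gamma\in(0,1)$, and let $k\le d^\gamma$ and $T\le d^{(1-\gamma)/8}$. Put*
$$\Psi=\max_{j\ge1}\ \rho^{Tj}\min\Big\{1,\sqrt{d^{\,j-1}/k^{\,j}}\Big\}.$$
*There is a constant $C$ depending only on $\gamma$ such that, under (P3) and for large $d$,*
$$(T\log d)^{-C}\,\Psi\ \le\ R_{\rm one}\ \le\ C\,\Psi.$$

*Proof.* Let $m$ be the largest integer with $k^m\ge d^{m-1}$. Then $1\le m\le1/(1-\gamma)$, and the maximum defining $\Psi$ is attained at some $j\le m+1$. For the lower bound, use (6) with $q=j$ and $\lambda=1$, noting that $\delta\le1/16$ for large $d$.

For the upper bound, averaging over replicate units makes $s$ arbitrarily small in (5). If $k>m$, use $m$ groups of size $\lfloor(k-1)/m\rfloor\ge k/(2m)$. If $k\le m$, use no groups, which gives $R_{\rm one}\le\rho^T\le\sqrt m\,\Psi$. ∎

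## 6 Conclusion

We determined the limiting minimax error of sequential IV experiments with known targets and unknown off-target effects, in a regime where the instrumented subspace is a vanishing part of the treatment space. Informative estimation is possible there. Its cost depends on what the experimenter may do with earlier data. Choosing the next instrument from the best fixed library gives no asymptotic advantage over random choice. Crafting the next instrument to cancel measured off-target effects raises the limiting error to the power $T$.

The results have several limitations. The model is linear, and the crafted instruments are dense mixtures with signed doses, which may be infeasible in a given organism. The lower bounds continue to hold under any restriction on mixtures. They are worst-case bounds under (2), so sparsity or accurate knowledge of the true similarities between instruments could permit smaller errors. We have not determined the exact limits at the thresholds $\gamma=1-1/m$, or the rate when $Tk$ is proportional to $d$.
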